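# Limits of closed-form solutions in maximum contrast analysis for nonnegative blind source separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum contrast analysis (MCA) finds a separation matrix by maximizing a determinant, and Yang, Xiang and Xie solved it in closed form for two sources. We determine how far such formulas can be extended. We consider rational data whose MCA solution is unique up to permutation, without assuming pure-source samples. The solution is rational for at most three sources and has algebraic degree at most six for four sources. From four sources on, it need not be expressible by radicals. For $n$ sources, the worst-case degree is $n^{\Theta(n^{3/2})}$. Moreover, any exact method built from arithmetic, comparisons, radicals and eigendecompositions needs, in the worst case, matrices of size $n^{\Omega(n^{3/2})}$. The examples have at most $n^2$ samples, a positive mixing matrix, and source contrast degrees arbitrarily close to one.

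*Keywords:* Nonnegative blind source separation; Maximum contrast analysis; Minimum-volume simplex; Algebraic degree; Galois group

## 1. Introduction

Nonnegative blind source separation factors observed data into a nonnegative mixing matrix and nonnegative sources. After normalization, the samples lie in the simplex spanned by the columns of the mixing matrix, which suggests estimating that matrix by the smallest enclosing simplex. Yang, Xiang and Xie [1] reached this criterion through the contrast of the sources and called it maximum contrast analysis (MCA). They proved identifiability when every source has a pure sample, proposed an iterative algorithm, and gave a closed-form solution for two sources.

The pure-sample assumption was later relaxed to the sufficiently scattered condition [2,3], and robustness to noise was proved under a stronger version of it [4]. Under these conditions, the hull of the sources contains the ball inscribed in the unit simplex. Each facet of the optimal simplex therefore contains a facet of the data hull, so rational data have a rational solution. Uniqueness, however, does not require these conditions.

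General data have been studied in computational geometry. Klee [5] showed that the facet centroids of a minimal simplex lie in the enclosed body. Exact algorithms are known for triangles [6] and tetrahedra [7], and the problem is NP-hard in unbounded dimension [8]. Hardness does not exclude a formula, because a formula may contain arbitrarily many case distinctions.

Formulas can be excluded by Galois theory, as Bajaj [9] did for geometric optimization and Bannister et al. [10] did for graph drawing. Algebraic degrees have been computed for semidefinite programming [11], and optimal nonnegative matrix factorizations can require irrational entries [12]. We know of no corresponding result for the minimum enclosing simplex.

In this paper, we show that a closed form for all uniquely solvable instances exists exactly when there are at most three sources. For four sources, the hardest case reduces to one explicit sextic. For many sources, we determine the worst-case degree up to a constant in the exponent. The lower bound comes from a large symmetric group, so it cannot be avoided by solving many small equations in succession.

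Section 2 states the results. Section 3 reduces MCA to counting critical points and treats four sources. Section 4 gives two examples, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. Algebraic complexity of maximum contrast analysis

The mixing model is $X=AS$, where $A$ is an invertible $n\times n$ matrix, $n\ge2$, and $S$ is $n\times N$. All three matrices are nonnegative with unit column sums. Write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors and $w_i$ for the rows of $W$. The MCA problem of [1] is

$$\text{Maximize: } |\det W|\qquad\text{s.t. } \mathbf 1^TW=\mathbf 1^T,\quad WX\ge0. \tag{1}$$

The contrast degree of source $i$ is $\max_t(ns_{it}-1)_+/(n-1)$. The joint contrast degree is $n!$ times the volume of the convex hull of the origin and the columns of $S$.

Call a nonnegative rank-$n$ matrix $X$ with unit column sums *identifiable* if (1) has exactly one solution $W$ up to row permutation. Call it an *$\varepsilon$-pure mixture* if, in addition, $A=W^{-1}$ is positive and all contrast degrees of $S=WX$, including the joint one, are at least $1-\varepsilon$.

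Let $\mathbb Q(W)$ be the field generated by the entries of $W$. We use two measures of complexity.

- The *degree* is $\deg W=[\mathbb Q(W):\mathbb Q]$.
- The *order* $\operatorname{ord}W$ is the least $k\ge1$ such that $\mathbb Q(W)$ lies in a finite tower of fields over $\mathbb Q$ in which each step adjoins a radical or a root of a polynomial of degree at most $k$.

The order combines the radical and root models of [10]. Clearly $\operatorname{ord}W\le\deg W$, and order one means that $W$ is expressible by radicals. Suppose that a finite computation on rational data uses arithmetic, comparisons, radicals, and eigenvalue or singular value decompositions of size at most $k$, with eigenvectors obtained by elimination. Then its output has order at most $k$.

**Theorem 1.** *Let $W$ denote the solution of (1).*

1. *If $X$ is rational and identifiable and $n\le3$, then $W$ is rational.*
2. *If $X$ is rational and identifiable and $n=4$, then $\deg W\le6$.*
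3. *For every $n\ge4$ and $\varepsilon>0$, some rational $\varepsilon$-pure mixture with at most $n^2$ samples has $\operatorname{ord}W\ge6$.*

**Proof.** See Appendix B. □

Part 1 is implicit in [1,6] and is included to locate the threshold. Parts 2 and 3 show that the worst-case degree and order for four sources are both exactly six.

**Theorem 2.** *Let $W$ denote the solution of (1).*

1. *If $X$ is rational and identifiable and $n\ge3$, then $\deg W\le(n-2)^{\sqrt2\,n^{3/2}}$.*
2. *There is an absolute constant $n_0$ such that, for every $n\ge n_0$ and $\varepsilon>0$, some rational $\varepsilon$-pure mixture with at most $n^2$ samples has*
$$\operatorname{ord}W\ge n^{\,n^{3/2}/3000}.$$

**Proof.** See Appendix C. □

If all contrast degrees equal one, then the columns of $A$ occur among those of $X$, and $W$ is rational. The theorems show that an arbitrarily small loss of contrast permits degree $n^{\Theta(n^{3/2})}$.

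## 3. Reduction to critical points

### 3.1. The general case

Let $F=(F_1,\dots,F_n)$ be subspaces of row vectors with dimensions $1\le\mu_i\le n-1$. We call $\mu=(\mu_1,\dots,\mu_n)$ the *type* of $F$, and put

$$\mathcal L(F)=\{W:\ w_i\in F_i\text{ for all }i,\ \ \mathbf 1^TW=\mathbf 1^T\}.$$

A *critical point of $F$* is an invertible $W\in\mathcal L(F)$ at which $\det|_{\mathcal L(F)}$ is stationary. If $\mathcal L(F)$ contains an invertible matrix, then the $F_i$ span the row space and $\dim\mathcal L(F)=D:=\sum_i\mu_i-n$.

Stationarity means that some vector $\lambda$ satisfies $fW^{-1}e_i=f\lambda$ for all $i$ and all $f\in F_i$. Taking $f=w_i$ gives $\lambda=W^{-1}\mathbf 1$. Thus stationarity is Klee's centroid condition

$$fW^{-1}(\mathbf 1-e_i)=0\qquad\text{for all } i\text{ and all } f\in F_i. \tag{2}$$

Let $\mathcal G=\prod_i\mathrm{Gr}(\mu_i,n)$, and let $\mathcal Z$ be the complex variety of pairs $(F,W)$ with $W$ a critical point of $F$. By (2), $\mathcal Z$ is a bundle over the invertible matrices with unit column sums, with fibre $\prod_i\mathrm{Gr}(\mu_i-1,n-2)$. Hence $\mathcal Z$ is irreducible and defined over $\mathbb Q$, and

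$$\dim\mathcal Z=n(n-1)+\sum_i(\mu_i-1)(n-1-\mu_i)=\sum_i\mu_i(n-\mu_i)=\dim\mathcal G.$$

A general $F$ therefore has a finite number $\Delta(\mu)$ of critical points. If $\mathcal Z\to\mathcal G$ is dominant, this number is the degree of the extension of function fields.

Replacing one row of $W$ by $\mathbf 1^T$ shows that $\det$ has degree at most $n-1$ on $\mathcal L(F)$. Bézout's bound for isolated solutions gives

$$\Delta(\mu)\le(n-2)^D\qquad(n\ge3). \tag{3}$$

A real critical point is a *regular maximum* if the Hessian of $\log|\det|$ on the real space $\mathcal L(F)$ is negative definite there. The following lemmas are proved in Appendix A.

**Lemma 1.** *Let $X$ be rational and identifiable, with solution $W$. Let $F_i$ be the annihilator of the columns $x$ of $X$ with $w_ix=0$. Then $W$ is a critical point of $F$, $\deg W\le\Delta(\mu)$, and*

$$\sum_{i\in I}\mu_i\le n-1+\binom{|I|}2\qquad\text{whenever }|I|\ge2. \tag{4}$$

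**Lemma 2.** *Let $W$ be a regular maximum of a tuple $F$ defined over $\mathbb Q$. For every $\varepsilon>0$, there is a rational $\varepsilon$-pure mixture with at most $n^2$ samples whose solution generates the field $\mathbb Q(W)$.*

**Lemma 3.** *Suppose that the Galois group of the minimal polynomial of some $\theta\in\mathbb Q(W)$ has a subgroup with quotient $S_K$, where $K\ge5$. Then $\operatorname{ord}W\ge K$.*

### 3.2. Solution for the case of $n=4$

By (4), either some $\mu_i$ equals one or $\mu=(2,2,2,2)$.

First, suppose that $\mu_4=1$. Then $w_4=\lambda f$, where $f$ is fixed and $\lambda$ is an affine function on $\mathcal L(F)$. Replacing $w_1$ by $\mathbf 1^T$ gives $\det W=\lambda q$, where $q$ has degree at most two. If $\lambda$ is constant, the critical equations are linear. Otherwise, take $\lambda$ as a coordinate. Since $\lambda\ne0$ at critical points, all equations but one are linear, and the last is quadratic. Hence $\Delta(\mu)\le2$.

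Second, suppose that $\mu=(2,2,2,2)$. Identify the hyperplane $\mathbf 1^Tx=1$ with affine three-space. For general $F$, the space $F_i$ consists of the affine functions vanishing on a line through a point $p_i$. We can choose coordinates in which the four lines have directions

$$u_1=(1,1,1),\quad u_2=(1,-1,-1),\quad u_3=(-1,1,-1),\quad u_4=(-1,-1,1).$$

The only linear relation among these is $\sum u_i=0$. Since $\sum w_i=1$, there is a unique $3\times3$ matrix $M$ with

$$w_i(\xi)=\tfrac12u_i^TM(p_i-\xi),\qquad u_i^TMu_i=0\qquad(i=1,\dots,4).$$

The second set of equations says that $M\xi=\operatorname{diag}(\alpha)\xi+\omega\times\xi$ with $\alpha_1+\alpha_2+\alpha_3=0$. Put

$$z=(\alpha_1+\omega_1,\ \alpha_1-\omega_1,\ \alpha_2+\omega_2,\ \alpha_2-\omega_2,\ \alpha_3+\omega_3,\ \alpha_3-\omega_3).$$

Then $\det W$ is a fixed nonzero multiple of

$$\det M=\alpha_1\alpha_2\alpha_3+\sum_a\alpha_a\omega_a^2=\frac16\sum_{k=1}^6z_k^3.$$

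This is the form defining the classical Segre cubic. Writing $\frac12\sum_iu_i^TMp_i=\sum_kc_kz_k$, we obtain

$$\mathcal L(F)=\Big\{z:\ \sum z_k=0,\ \ \sum c_kz_k=1\Big\}. \tag{5}$$

Assume that the $c_k$ are distinct. At a critical point, $z_k^2=\kappa(c_k+\tau)$ for some $\tau$, where $\kappa=\sum z_k^3\ne0$. Thus $y=z/\sqrt\kappa$ satisfies

$$y_k^2=c_k+\tau,\qquad\sum y_k=0,\qquad z=y\Big/\sum c_ky_k. \tag{6}$$

Let $\sigma_j$ be the elementary symmetric functions of $y$. Then $\sigma_1=0$ and $\sigma_3=\frac13\sum y_k^3\ne0$. Put $h(V)=\prod_k(V-c_k)$ and $U=V+\tau$. Expanding $\prod_k(U-y_k^2)$ gives

$$C(V)^2-h(V)=U(\sigma_3U+\sigma_5)^2,\qquad C(V):=U^3+\sigma_2U^2+\sigma_4U+\sigma_6. \tag{7}$$

The right side is a cubic in $V$. This determines every coefficient of $C$ from $h$, except for $t=C(0)$. The cubic has a multiple root, so

$$\operatorname{disc}_V(C^2-h)=0. \tag{8}$$

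Equation (8) has degree six in $t$, with leading coefficient $-108$.

Conversely, $t$ determines $C$. By (7), it then determines $\tau$, the even $\sigma_j$, and the pair $(\sigma_3,\sigma_5)$ up to sign. Since the $y_k^2$ are distinct, this determines $\pm y$ and hence $z$. There are thus at most six critical points. The $c_k$ are distinct for the lines of Section 4.1, and hence for all nearby lines. Therefore $\Delta(2,2,2,2)\le6$.

## 4. Examples

### 4.1. Four sources without a closed form

In Section 3.2, take

$$p_1=(20,19,2),\quad p_2=(18,-19,2),\quad p_3=(-18,-19,-2),\quad p_4=(-20,19,-2).$$

Then $\frac12\sum u_i^TMp_i=38\alpha_1+38\omega_1+4\omega_2+2\omega_3$, so we may take $c=(38,0,2,-2,1,-1)$. By the intermediate value theorem, some $\tau\in(2,3)$ satisfies

$$\sqrt{\tau+38}=\sum_{j=-2}^2\sqrt{\tau+j}.$$

In (6), take $y_1>0$ and $y_2,\dots,y_6<0$. Then $\sum c_ky_k=\sum y_k^3>0$, so $z$ is a critical point with the same signs as $y$.

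The quadratic form $v\mapsto\sum z_kv_k^2$ has one positive and five negative eigenvalues, and it is positive at $z$. Every tangent vector $v$ of (5) satisfies $\sum z_k^2v_k=0$, so it is orthogonal to $z$ for this form. The form is therefore negative definite on the tangent space, and $z$ gives a regular maximum $W$.

The numbers $\kappa$, $\tau$ and all products $y_jy_k$ lie in $\mathbb Q(W)$, and hence so does $t$. Here $C=V^3-19V^2-183V+t$, and

$$C^2-h=(2t+6764)V^3+(33485-38t)V^2+(152-366t)V+t^2.$$

The discriminant is $-4P(t)$, where

$$\begin{aligned}P(t)={}&27t^6+2584t^5-5513070t^4-896277690t^3\\&+182918962156t^2+31031672862888t-6452558550288.\end{aligned}$$

The following are factorizations into irreducible polynomials:

$$\begin{aligned}P&\equiv5(t+5)(t^2+3t+10)(t^3+5t^2+5t+5)&&\pmod{11},\\P&\equiv10t(t-1)(t^4+t^3+4t^2+9t+13)&&\pmod{17},\\P&\equiv4(t^6+2t^5+19t^4+16t^3+15t^2+21t+14)&&\pmod{23}.\end{aligned}$$

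By Dedekind's theorem, the Galois group of $P$ is transitive and contains a transposition, a 3-cycle and a 4-cycle. The 3-cycle excludes blocks of size two, and the 4-cycle excludes blocks of size three. A primitive group containing a transposition is symmetric, so the group is $S_6$.

### 4.2. A regular maximum with many free parameters

Let $m\ge2$, $s=4m^2+1$ and $n\ge25m^2$. Index the coordinates by $0,\dots,n-1$, and consider a type

$$\mu_0=s,\qquad\mu_v=m_v+1\ \ \text{with }0\le m_v\le m\ \ (1\le v\le s),\qquad\mu_i=1\ \ (i>s). \tag{9}$$

We construct a rational tuple of this type for which the identity matrix is a regular maximum.

Choose a prime $2m<q<4m$, and identify $1,\dots,s$ with distinct points of $\mathbb F_q^2$. Each point $v$ selects $m_v$ nonvertical lines through it. Among the indices greater than $s$, reserve one for each nonvertical line $L$, a further set $J$ of size $s-1$, and one index $*$. This is possible because $2s+q^2+1\le25m^2$.

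Put $f_j=e_j^T-e_*^T$. For each line $L$ selected by $v$, define

$$f_{v,L}=f_L+\sum_{v'\ne v,\ v'\text{ selects }L}\operatorname{sgn}(v'-v)f_{v'}.$$

Let $F_v$ be spanned by $e_v^T$ and its vectors $f_{v,L}$. Let $F_0$ be spanned by $e_0^T$ and the $f_j$ with $j\in J$. Let every other $F_i$ be spanned by $e_i^T$. This tuple has type (9), and the identity satisfies (2).

Let $E$ be tangent to $\mathcal L(F)$. Write $\xi_{v,L}$ for the coefficient of $f_{v,L}$ in row $v$, and $\eta_j$ for the coefficient of $f_j$ in row $0$. These coefficients determine $E$, because its column sums vanish. In particular, $E_{LL}=-\sum_v\xi_{v,L}$ and $E_{jj}=-\eta_j$ for $j\in J$.

For $v\ne v'$, the product $E_{vv'}E_{v'v}$ equals $-\xi_{v,L}\xi_{v',L}$ if both points select their common line $L$. All other products of opposite off-diagonal entries vanish. Therefore

$$\operatorname{tr}E^2\ge\sum_L\Big(\sum_v\xi_{v,L}\Big)^2+\sum_j\eta_j^2-\sum_L\sum_{v\ne v'}\xi_{v,L}\xi_{v',L}=\sum_{v,L}\xi_{v,L}^2+\sum_j\eta_j^2.$$

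The Hessian of $\log\det$ at the identity is $-\operatorname{tr}E^2$, so the maximum is regular.

## 5. Conclusion

For rational data with a unique solution, MCA can always be solved by radicals with at most three sources, but not with four or more. Four sources require a sextic, and $n$ sources require equations of degree $n^{\Theta(n^{3/2})}$ in the worst case, even at nearly perfect contrast. These results concern exact solutions and do not limit numerical approximation. The constants $1/3000$ and $n_0$ have not been optimized, and the sharp constant in the exponent remains open.

## Appendix A

**Proof of Lemma 1.** The spaces $F_i$ are defined over $\mathbb Q$. Every real matrix in $\mathcal L(F)$ near $W$ is feasible for (1), because active constraints stay active and the others stay strict. Thus $W$ is a strict local maximum of $|\det|$ on $\mathcal L(F)$. It satisfies (2), which also shows that $\mu_i\le n-1$.

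Write the real elements of $\mathcal L(F)$ as $(I_n+E)W$, where $E$ ranges over a linear space $\mathcal E$. Stationarity gives $\operatorname{tr}E=0$ on $\mathcal E$. Moreover, $\mathcal E$ contains no nonzero nilpotent matrix, since the determinant would be constant in that direction.

Let $|I|=k\ge2$. The matrices in $\mathcal E$ whose rows outside $I$ vanish form a space of dimension at least $\sum_{i\in I}\mu_i-n$. Each of them maps into the $(k-1)$-dimensional space $H$ of zero-sum vectors supported on $I$. Hence $\operatorname{tr}(E|_H)=0$. Requiring $E|_H$ to be strictly upper triangular in a fixed basis therefore imposes at most $\binom k2-1$ linear conditions. These conditions make $E$ nilpotent and hence zero, which proves (4).

For real $F'$ near $F$, the affine space $\mathcal L(F')$ varies continuously. Maximizing over a small ball gives critical points $W'$ of $F'$ with $W'\to W$ as $F'\to F$. In particular, $\mathcal Z\to\mathcal G$ is dominant.

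Let $\theta$ be any rational linear form in the matrix entries, and work in a rational affine chart of $\mathcal G$ containing $F$. There is a nonzero rational polynomial $p(F',T)$, of degree at most $\Delta(\mu)$ in $T$, with $p(F',\theta(W'))=0$ on $\mathcal Z$. Restrict $p$ to a rational line through $F$ on which it is not identically zero. Divide by the largest possible power of the line parameter, and let the parameter tend to zero. This gives a nonzero rational polynomial of degree at most $\Delta(\mu)$ that vanishes at $\theta(W)$. The primitive element theorem now gives $\deg W\le\Delta(\mu)$. □

**Proof of Lemma 2.** By (2), the point $W^{-1}(\mathbf 1-e_i)/(n-1)$ lies in the rational affine space $F_i^\perp\cap\{\mathbf 1^Tx=1\}$. Choose a full-dimensional rational simplex in that space containing this point in its relative interior. Make it small enough that $w_jx>0$ on it for all $j\ne i$. Take its $n-\mu_i$ vertices as samples, and let $\mathcal S_i$ be their images under $W$. Then

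$$\mathbf 1-e_i=\sum_{s\in\mathcal S_i}\gamma_ss\qquad\text{with all }\gamma_s>0.$$

If $(I_n+E)W$ is feasible for all these samples, then $\mathbf 1^TE=0$, and so

$$\operatorname{tr}E=-\sum_i\sum_{s\in\mathcal S_i}\gamma_s\,e_i^TEs\le0. \tag{10}$$

Suppose that nonzero feasible perturbations $E_k\to0$ satisfy

$$0\le\log\det(I_n+E_k)=\operatorname{tr}E_k-\tfrac12\operatorname{tr}E_k^2+O(\|E_k\|^3).$$

Pass to a limit $E$ of $E_k/\|E_k\|$. The first-order term gives $\operatorname{tr}E\ge0$. Every term in (10) therefore vanishes for $E$, so $EW$ is tangent to $\mathcal L(F)$. Since $\operatorname{tr}E_k\le0$, the second-order term gives $\operatorname{tr}E^2\le0$. This contradicts regularity. Hence $W$ is a strict local maximum of (1).

We make the maximum global by adding interior samples, as in [13]. Add $n$ rational samples with unit column sums whose image $S'$ under $W$ is positive and close to $I_n$. If $GW$ is feasible and $|\det G|\ge1$, then $GS'$ is column-stochastic and $|\det(GS')|\ge|\det S'|$.

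Column-stochastic matrices form a compact set on which $|\det|\le1$, with equality only at permutation matrices. As $S'\to I_n$, every such $G$ therefore approaches the permutation matrices, uniformly. Once $S'$ is close enough, strict local maximality forces $G$ to be a permutation matrix. The columns of $S'$ also make all contrast degrees at least $1-\varepsilon$.

Let $X_0$ be the resulting data matrix, which has at most $n^2$ columns. Choose a rational matrix $T$ with unit column sums whose columns span a simplex containing those of $W^{-1}$ in its interior. Then $X=T^{-1}X_0$ is rational and positive, its solution is $WT$, and $(WT)^{-1}$ is positive. The sources and the field are unchanged. □

**Proof of Lemma 3.** Suppose that $\operatorname{ord}W<K$. Form the normal closure of the tower by adjoining the splitting fields of all conjugate defining polynomials, one at a time. Its Galois group has a subnormal series whose factors are solvable or embed in $S_{K-1}$.

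By hypothesis, the simple group $A_K$ is a quotient of a subgroup of this Galois group. It is therefore a quotient of a subgroup of one of the factors. This is impossible, since $A_K$ is not solvable and $K!/2>(K-1)!$. □

## Appendix B

**Proof of Theorem 1.** For $n=2$, the type is $(1,1)$ and $\mathcal L(F)$ is a single rational point. For $n=3$, Lemma 1 and (3) give $\deg W=1$. Part 2 follows from Lemma 1 and Section 3.2.

For part 3, start with the tuple of Section 4.1. If $n>4$, append zero coordinates and put $F_j=\operatorname{span}(e_j^T)$ for $j>4$. This forces $w_j=e_j^T$ and leaves the optimization unchanged. Now apply Lemma 2, and apply Lemma 3 with $\theta=t$ and $K=6$. □

## Appendix C

**Proof of Theorem 2.** For part 1, average (4) over all sets of size $k=\lceil\sqrt{2n}\rceil\le n$. This gives

$$\frac1n\sum_i\mu_i\le\frac{n-1}k+\frac{k-1}2\le\sqrt{2n}.$$

Hence $D\le\sqrt2\,n^{3/2}$, and Lemma 1 and (3) give the bound.

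For part 2, we construct complex tuples of one type (9) whose critical points undergo all permutations of a large set. Irreducibility of $\mathcal Z$ then transfers this property to real maxima near the example of Section 4.2. Put

$$d=\lfloor(n/25)^{1/40}\rfloor,\qquad m=d^{20},\qquad\rho=d^7,\qquad R=2m^3,$$

and assume that $d$ is large.

*Step 1: a system of paths.* We use Behrend's convexity idea [14], in the form familiar from graphs with unique paths [15]. Let

$$\Gamma=\mathbb Z_{d\rho}^3\times\mathbb Z_{2d\rho^2},\qquad B=\Big\{\Big(a,\ \sum_{i=1}^3\binom{a_i}2\Big):\ a\in\{0,\dots,\rho-1\}^3\Big\}\subset\Gamma.$$

Sums of $d$ elements of $B$ do not wrap around, and $a\mapsto\sum\binom{a_i}2$ is strictly convex. Hence, for $b,b_1,\dots,b_d\in B$,

$$b_1+\dots+b_d=db\quad\Longrightarrow\quad b_1=\dots=b_d=b. \tag{11}$$

The *nodes* are the elements of $\mathcal V=\Gamma\times\{0,\dots,d-1\}$. For $(a,b)\in\Gamma\times B$, the *path* $P=(a,b)$ consists of the nodes $(a+jb,j)$ with $0\le j<d$. There are $2m^2$ nodes and $R$ paths, and each node lies on $|B|=md$ paths.

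The set $B$ contains $0$, the first three unit vectors and $(2,0,0,1)$, so its differences generate $\Gamma$. The system of paths is therefore connected. If $T$ is a nonempty proper subset of $\mathcal V$, some path meets $T$ without lying inside it. Counting the $md|T|$ incidences shows that

$$\text{more than }m|T|\text{ paths meet }T. \tag{12}$$

*Step 2: an irreducible curve.* Give each node $v$ a variable $x_v\in\mathbb C^m$, so that $x\in\mathbb C^R$. For each incidence $v\in P$, choose an affine form $\ell_{P,v}(x_v)$, and put

$$g_P(x)=\prod_{v\in P}\ell_{P,v}(x_v).$$

We first count solutions, by the product construction used for Nash equilibria in [16]. Take the forms in general position. Assign each path to one of its nodes so that every node receives $m$ paths. Setting the assigned forms to zero gives a simple solution of the equations $g_P=0$, and distinct assignments give distinct solutions.

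Replacing every node by $m$ copies gives an $md$-regular bipartite graph with $R$ vertices on each side. By the van der Waerden permanent inequality [17], it has at least $(md)^RR!/R^R\ge(md/3)^R$ perfect matchings. Each assignment is counted $(m!)^{2m^2}\le m^R$ times. There are thus at least $(d/3)^R$ simple solutions.

These solutions persist for the equations $g_P=\eta$ when $\eta\neq0$ is small. Rescale one form on each path. We conclude that, for a nonempty Euclidean-open set of forms $\ell$, the system $g_P=1$ has at least $(d/3)^R$ simple solutions.

Fix a path $P_0$, and let

$$\mathcal C_\ell=\{x:\ g_P(x)=1\text{ for all }P\ne P_0\}.$$

We claim that $\mathcal C_\ell$ is an irreducible curve for general $\ell$. Let $L$ be the dimension of the space of forms, and consider

$$\mathcal Y=\{(\ell,x,x'):\ x,x'\in\mathcal C_\ell\}.$$

It is defined by $2(R-1)$ equations, so each component has dimension at least $L+2$.

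Stratify $\mathcal Y$ by $T=\{v:x_v\ne x'_v\}$. The pairs $(x,x')$ with a given $T$ form a set of dimension $R+m|T|$. For a fixed pair, a path $P\ne P_0$ imposes one condition on its forms if it misses $T$. If it meets $T$ at $v$, it imposes two: the other forms must be nonzero at both points, and they prescribe the values of $\ell_{P,v}$ at $x_v$ and $x'_v$. Different paths involve different forms. The stratum therefore has dimension

$$L+1+m|T|-\#\{P\ne P_0:\ P\text{ meets }T\}.$$

By (12), this is at most $L+1$ unless $T=\mathcal V$. The stratum $T=\mathcal V$ is irreducible, because solving for one form on each path $P\neq P_0$ makes it an affine bundle over an open subset of an affine space. Thus $\mathcal Y$ is irreducible.

It follows that $\mathcal X=\{(\ell,x):x\in\mathcal C_\ell\}$ is irreducible. It has dimension $L+1$ and dominates the space of forms. Moreover, $\mathbb C(\ell)$ is algebraically closed in $\mathbb C(\mathcal X)$, since a nontrivial finite subextension would make the fibre product $\mathcal Y$ reducible. The general fibre of $\mathcal X$ is therefore an irreducible curve, as claimed.

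Fix $\ell$ in general position such that $\mathcal C=\mathcal C_\ell$ is irreducible and the system $g_P=1$ has at least $(d/3)^R$ simple solutions. The equations of $\mathcal C$ have Jacobian rank $R-1$ at those solutions, and hence at all but finitely many points of $\mathcal C$.

*Step 3: encoding the curve in a determinant.* We use the expression of path sums through determinants, as in [18]. Divide $B$ into $d$ classes of size $m$. Add a *terminal* for each pair consisting of an element of $\Gamma$ and a class, and add one vertex $\omega$. There are now $s=4m^2+1$ vertices. The path $P=(a,b)$ has start $(a,0)$ and terminal $(a+db,\text{class of }b)$.

Define the following *forward edges*.

- Each node $v$ of a path $P$ is joined to the next node of $P$, or to its terminal if $v$ is last, with weight $\ell_{P,v}(x_v)$.
- For $P\ne P_0$, the start of $P$ is joined to its terminal with weight $-1$.
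- Each node $v$ is joined to $\omega$ with weight $\ell'_v(x_v)$, where $\ell'_v$ is a new affine form.

Define the following *return edges*.

- For $P\ne P_0$, the terminal of $P$ is joined to its start with a new variable $y_P$ as weight.
- The vertex $\omega$ is joined to each node $v$ with weight $\beta_vy_0$, where $y_0$ is a new variable and $\beta_v$ is a constant.

Let $Z_0(x)$ and $Z_1(y)$ be the forward and return adjacency matrices, and put $Z=Z_0+Z_1$. The forward graph is acyclic, so $Z_0$ is nilpotent. By (11), the forward routes from the start of $P\neq P_0$ to its terminal have total weight $g_P-1$. Therefore

$$\varphi(x,y):=\det(I_s-Z)=1-\sum_{P\ne P_0}y_P\,(g_P(x)-1)-y_0\Lambda(x)+O(\|y\|^2),$$

where

$$\Lambda(x)=\sum_{v\in\mathcal V}\alpha_v(x)\ell'_v(x_v),\qquad\alpha_v=\sum_{u\in\mathcal V}\beta_u\big[(I_s-Z_0)^{-1}\big]_{uv}.$$

The polynomials $\alpha_v$ do not depend on $\ell'$. By solving a triangular system, fix $\beta$ so that every $\alpha_v$ equals one at some chosen point of $\mathcal C$.

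There are $R$ variables $x$ and $R$ variables $y$. Suppose that $x$ is a simple solution of

$$g_P(x)=1\quad(P\ne P_0),\qquad\Lambda(x)=0, \tag{13}$$

with Jacobian $\mathcal J$. Then $(x,0)$ is a critical point of $\varphi$ with $\varphi=1$. Its Hessian has the form $\begin{pmatrix}0&-\mathcal J^T\\-\mathcal J&*\end{pmatrix}$ and is nonsingular.

*Step 4: a large symmetric group.* Map $\mathcal C$ rationally to projective space by the coordinates $(\alpha_v,\alpha_vx_v)_{v\in\mathcal V}$. This map is birational onto its image, because ratios of coordinates recover $x$. Let $K$ be the degree of the closure of the image.

Each $\ell_{P_0,v}(x_v)$ is a ratio of linear forms in these coordinates, so it has degree at most $K$ as a function on $\mathcal C$. Hence $g_{P_0}$ has degree at most $dK$. Since $g_{P_0}-1$ has at least $(d/3)^R$ simple zeros on $\mathcal C$,

$$K\ge(d/3)^R/d. \tag{14}$$

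As $\ell'$ varies, the equation $\Lambda=0$ runs through all hyperplane sections. The uniform position theorem [19, Chapter III, §1] states that the monodromy on a general hyperplane section of an irreducible complex projective curve is the full symmetric group. Thus, for general $\ell'$, the system (13) has $K$ simple solutions on which loops in $\ell'$ induce all of $S_K$.

*Step 5: passage to MCA.* Number the vertices $1,\dots,s$. Row $Z_v$ of $Z$ is an injective affine function of $m_v\le m$ variables that occur in no other row. In the row space $\mathbb C^{s+1}$, choose coordinates in which $\mathbf 1^T=(0,\dots,0,1)$. Put

$$F_0=\mathbb C^s\times\{0\},\qquad F_v=\operatorname{span}\{(e_v^T-Z_v,\,1)\},$$

where the span is over all values of the variables of row $v$.

On an open subset of $\mathcal L(F)$, the rows are $w_v=\lambda_v(e_v^T-Z_v,1)$ with $\lambda_v\ne0$ and $\sum\lambda_v=1$, and they determine $w_0$. In these coordinates, $\det W$ is a nonzero constant multiple of $\varphi\prod_v\lambda_v$. Taking $\lambda_v=1/s$ turns the $K$ points above into distinct nondegenerate critical points of $F$. Append coordinates as in Appendix B to reach dimension $n\ge25m^2$. The resulting type is of the form (9).

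At a nondegenerate critical point, $\mathcal Z\to\mathcal G$ is a local isomorphism. The map is therefore dominant, and it is a finite covering over a dense Zariski-open set $\mathcal G^\circ$.

Choose finitely many loops in $\ell'$ that generate $S_K$. The complement of $\mathcal G^\circ$ has real codimension at least two, so their images in $\mathcal G$ can be approximated by loops in $\mathcal G^\circ$ with a common base point. The $K$ nondegenerate points continue along the new loops and undergo the same permutations. Hence the monodromy group of $\mathcal Z\to\mathcal G$ has a subgroup with quotient $S_K$.

Choose a rational linear form $\theta$ in the entries of $W$ that generates $\mathbb Q(\mathcal Z)$ over $\mathbb Q(\mathcal G)$. Let $p$ be its minimal polynomial. The monodromy group is the Galois group of $p$ over $\mathbb C(\mathcal G)$ [20], so it is contained in the Galois group over $\mathbb Q(\mathcal G)$.

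Section 4.2 supplies a rational tuple of this type with a regular maximum. By the implicit function theorem, every real tuple in some neighbourhood of it also has one. By Hilbert's irreducibility theorem [21, Chapter 9], the rational points at which $p$ specializes to an irreducible polynomial with the same Galois group are dense in each real affine chart. Choose such a point in the neighbourhood, and let $W$ be its regular maximum.

Then $\theta(W)$ is a root of the specialized polynomial. Lemmas 2 and 3 give a rational $\varepsilon$-pure mixture, with at most $n^2$ samples, whose solution has order at least $K$. Finally, (14) gives

$$\log K\ge2d^{60}\log(d/3)-\log d=\Big(\frac1{2500}-o(1)\Big)n^{3/2}\log n.$$

This exceeds $n^{3/2}(\log n)/3000$ for all sufficiently large $n$. □
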